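# How Many Model Evaluations Does Nonlinear Filtering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The approximation of the optimal filter over $T$ time steps is considered for nonlinear systems with additive noise of known distribution. The cost is the number $n$ of evaluations of the dynamics and sensor functions. The error is the mean square error for a bounded function of the state, averaged over measurements generated by the model. The transition and measurement densities are assumed to lie below integrable functions of mass $k\ge2$ and $a\ge2$. No smoothness, mixing or filter stability is assumed. For a system whose modes follow a known schedule and are used $T_1,\dots,T_M$ times, the smallest worst-case error over all randomized algorithms is shown to be $\min\{1,a(\sum_m\sqrt{T_m})^2/n\}$, up to a factor depending only on $k$. Accuracy $\varepsilon$ thus costs $\Theta(T^2/\varepsilon^2)$ evaluations if the model changes at every step, and the bootstrap particle filter is then optimal. For a time-invariant system it costs only $\Theta(T/\varepsilon^2)$, a factor $T$ less than the particle filter needs. This is attained by a point-mass filter that alternates between two fixed random grids. If a time-invariant system has finitely many measurement values, preprocessing of polynomial cost also reduces the on-line work to $O(\log(T/\varepsilon))$ operations per step.

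**Index Terms**—Complexity of numerical methods, minimax lower bounds, nonlinear estimation, particle filter, point-mass filter.

## I. INTRODUCTION

Consider the dynamic system

$$x_{t+1}=f_t(x_t)+u_t+v_t,\tag{1a}$$

$$y_t=h_t(x_t)+e_t,\tag{1b}$$

with state $x_t\in\mathbb R^{n_x}$, measurement $y_t\in\mathbb R^{n_y}$, known deterministic input $u_t$, and independent noises $v_t$ and $e_t$. The task is to compute

$$\mathrm E(\phi(x_t)\mid y_{1:t})\tag{2}$$

for a given function $\phi$. In practice (2) is approximated, often by a particle filter [2] or a point-mass filter [3], [4]. Both methods work by running $f_t$ and $h_t$ at selected points. When these functions are simulation codes, the number of runs is the natural measure of cost.

Convergence of the particle filter at a fixed time is well understood [5]. Hu, Schön and Ljung [1] proved it for a slightly modified filter and a class of unbounded $\phi$, using upper bounds on the transition and measurement densities. They pointed out that their constant need not be uniform in time. The available uniform results rest on a stability property of the model, such as mixing [6], drift and local Doeblin conditions [7], [8], or ergodicity [9]. See [10] for recent progress.

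Two questions remain. What does filtering over a long horizon cost when only upper bounds on the densities are available? And is the particle filter the cheapest method? The lower bounds that we know of concern particle methods, in high dimension [11] or over long horizons [12], [13]. For a single Bayesian update, Mathé and Novak [14] showed that importance sampling is nearly optimal among all randomized algorithms. We know of no counterpart that determines the dependence on the horizon.

The main contribution of this paper is to answer both questions, for densities with integrable upper bounds and measurements generated by the model. The answer is governed by how often $(f_t,h_t)$ changes. If it changes at every step, no algorithm improves on the order of the particle filter's cost. If it never changes, the particles of two time steps can serve for the whole horizon, although the filter may never forget its errors.

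Three mechanisms lie behind the results.

1) A fixed grid makes the same sampling error at every step, so the usual martingale arguments are unavailable. We regard the grid filter as the exact filter of another hidden Markov model and compare the two models. The odd states are moved to a grid first and the even states afterwards. In each stage the moved states can be integrated out between their neighbors, and the squared errors then add.

2) The lower bound hides many small perturbations in the sensor. Each is expensive to detect, and together they determine the estimate.

3) A bounded transition density has few slow modes. The other modes can be replaced by a memory term of logarithmic length, which makes the on-line arithmetic cheap.

Random grids with normalized transition weights were used by Rust [15] for dynamic programming. Moving the work of a filter off line is the idea behind quantization filters [16] and spectral filters [17]. The lower bound follows the average-case method of Bakhvalov, see [19], and the memory term is a projection of Mori–Zwanzig type [18].

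Section II formulates the problem. Sections III and IV describe the two algorithms. Section V gives an overview of the results, which are stated in Section VI and proved in Section VII. Section VIII concludes the paper.

## II. PROBLEM FORMULATION

### A. Dynamic Systems

Time runs over $t=1,\dots,T$. The system has $M$ modes and a known schedule $m(t)\in\{1,\dots,M\}$. From now on $f$ and $h$ are indexed by the mode, so that time $t$ uses the measurable functions $f_{m(t)}$ and $h_{m(t)}$. Mode $m$ occurs $T_m\ge1$ times, and we put

$$S\triangleq\sum_{m=1}^M\sqrt{T_m}.\tag{3}$$

A time-invariant system has $S=\sqrt T$. A system that changes at every step has $S=T$.

The initial state $x_1$ has a known density $K_0$. The noise densities are known, and the transition and measurement densities are

$$K_t(x'|x)=p_{v_t}(x'-f_{m(t)}(x)-u_t),\qquad \rho_t(y|x)=p_{e_t}(y-h_{m(t)}(x)).\tag{4}$$

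We also allow the measurement to be a known quantization of (1b). Then $\rho_t$ is a probability mass function and $dy$ is counting measure. The conditional law of $x_t$ given $y_{1:t}$ is denoted by $\pi_t$, and $(\pi_t,\phi)=\int\phi\,d\pi_t$ is the estimate (2).

### B. Cost and Error

An *evaluation* consists of choosing a mode $m$ and a point $x$ and receiving $f_m(x)$ and $h_m(x)$. By (4), it determines $K_t(\cdot|x)$ and $\rho_t(\cdot|x)$ at every time $t$ with $m(t)=m$.

An *algorithm* has access to $f_m$ and $h_m$ only through evaluations and measurements. It may be randomized, and it may choose each evaluation in the light of the earlier answers. In the lower bound it may also see all of $y_{1:T}$ in advance and use unlimited computation. The algorithms in the upper bounds are causal.

Expectations are taken over both the randomness of the algorithm and the measurements, which are generated by (1). This differs from [1], where the measurement record is fixed.

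## III. PARTICLE FILTERS

For reference we recall the bootstrap filter of [2].

---

**Algorithm 1: Particle filter**

1) Draw $N$ independent particles $x_1^i$ from $K_0$ and set $t=1$.

2) Let $\pi_t^N$ give $x_t^i$ a weight proportional to $\rho_t(y_t|x_t^i)$. If all these numbers vanish, use equal weights.

3) Draw $N$ independent particles $x_{t+1}^i$ from $\int K_t(\cdot|x)\pi_t^N(dx)$.

4) Increase $t$ by one and return to step 2.

---

Every step creates new particles. The filter therefore makes $n=NT$ evaluations, whatever the schedule is.

## IV. A FILTER WITH RECYCLED PARTICLES

Let $\lambda$ be a probability density that dominates the transition densities, as in condition H1 below. A *grid* $G=(\xi^1,\dots,\xi^N)$ is an independent sample from $\lambda$. For a probability density $g$, put $w^j=g(\xi^j)/\lambda(\xi^j)$ and $s=N^{-1}\sum_jw^j$. Define a distribution on the grid by

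$$\Gamma_G[g](j)\triangleq\begin{cases}w^j/(Ns),&s\ge1/2,\\ 1/N,&s<1/2.\end{cases}\tag{5}$$

The test on the average weight resembles the one in [1]. Its purpose here is to ensure that

$$g\le k\lambda\quad\Longrightarrow\quad\Gamma_G[g](j)\le 2k/N\ \text{ for all }j.\tag{6}$$

---

**Algorithm 2: Two-grid filter**

1) For each mode $m$, draw two grids of size $N_m$ and evaluate $(f_m,h_m)$ on both. All grids are independent. Let $G_t=(\xi_t^j)$ be the first grid of mode $m(t)$ when $t$ is odd, and the second when $t$ is even.

2) Set $p_1=\Gamma_{G_1}[K_0]$ and $t=1$.

3) Let $\hat\pi_t$ give $\xi_t^j$ a weight $\hat\pi_t(j)$ proportional to $p_t(j)\rho_t(y_t|\xi_t^j)$. If all these numbers vanish, use equal weights.

4) If $t<T$, set $p_{t+1}=\sum_j\hat\pi_t(j)\,\Gamma_{G_{t+1}}[K_t(\cdot|\xi_t^j)]$, increase $t$ by one and return to step 3.

---

The algorithm makes $2\sum_mN_m$ evaluations, all before the first measurement arrives. Each row in step 4 is normalized separately. Consequently $\hat\pi_t$ is the exact filter of a hidden Markov model on the grids.

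## V. THE BASIC COMPLEXITY RESULT

Fix the constants $a,k\ge2$ of condition H1 below. For small $\varepsilon$, the number of evaluations needed to guarantee a root mean square error $\varepsilon$ is of order

$$S^2/\varepsilon^2.\tag{7}$$

The table compares this with the particle filter. All entries are worst-case orders and are sharp.

| System | Best algorithm | Particle filter |
|---|---|---|
| Changes at every step | $T^2/\varepsilon^2$ | $T^2/\varepsilon^2$ |
| Periodic with period $M\le T$ | $MT/\varepsilon^2$ | $T^2/\varepsilon^2$ |
| Time-invariant | $T/\varepsilon^2$ | $T^2/\varepsilon^2$ |

The last row allows any known input for which H1 holds. It says that the number of evaluations per step need not grow with the horizon, even for a filter that has no stability at all.

## VI. MAIN RESULT

Only one condition is imposed on the system.

**H1:** There are constants $a,k\ge1$ and probability densities $\lambda,\mu$, with $\lambda$ known, such that for all $t,x,x',y$,

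$$K_0(x')\le k\lambda(x'),\qquad K_t(x'|x)\le k\lambda(x'),\qquad \rho_t(y|x)\le a\mu(y).$$

If states and measurements stay in bounded sets, H1 amounts to boundedness of the densities, as in [1]. It involves no lower bound. The state space may, for instance, split into regions that never communicate.

*Example 6.1:* Let $v_t\sim\mathcal N(0,\sigma^2I)$, and let $f_{m(t)}+u_t$ take values in a fixed cube of side $D$. Then $K_t\le k\lambda$ with $k=(1+D/(\sigma\sqrt{2\pi}))^{n_x}$. A bounded sensor with Gaussian noise is treated in the same way.

*Example 6.2:* A measurement with $b$ possible values satisfies H1 with $a=b$.

**Theorem 6.1:**

i) *Suppose that H1 holds, let $0\le\phi\le1$, and put*

$$\Delta\triangleq640\,ak^2\sum_{m=1}^M\frac{T_m}{N_m}.$$

*Then Algorithm 2 satisfies, for every $\varepsilon>0$,*

$$\max_{t\le T}\mathrm E|(\hat\pi_t,\phi)-(\pi_t,\phi)|^2\le\Delta,\qquad P\Big(\max_{t\le T}|(\hat\pi_t,\phi)-(\pi_t,\phi)|\ge\varepsilon\Big)\le\frac{\Delta}{\varepsilon^2}.\tag{8}$$

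*If $n\ge2S$ and $N_m=\lfloor n\sqrt{T_m}/(2S)\rfloor$, it makes at most $n$ evaluations, and*

$$\Delta\le2560\,ak^2S^2/n.\tag{9}$$

ii) *Let $a,k\ge2$, $n\ge1$ and the schedule be given. Take a scalar state with $x_1$ uniform on $[0,2)$, noises uniform on $[0,1)$, $u_t=0$, and $\phi(x)=x/2$ on $[0,2)$. For every algorithm that makes at most $n$ evaluations there are functions $f_m,h_m$, satisfying H1 and keeping the state in $[0,2)$, for which its output $\hat\phi$ obeys*

$$\mathrm E|\hat\phi-(\pi_T,\phi)|^2\ge3\cdot10^{-6}\min\{1,\,aS^2/n\}.\tag{10}$$

A constant estimate has error at most one, which covers the case $n<2S$. Hence (9) and (10) determine the minimax error up to a factor of order $k^2$. The constants have no further dependence on the dimensions. Note that (10) concerns the state estimate itself.

The next proposition supplies the comparison with the particle filter. Bounds of order $T/N$ for its relative variance are known under mixing [20], and the use of relative entropy averaged over the data goes back to [21].

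**Proposition 6.1:** *Under H1 and for $0\le\phi\le1$, Algorithm 1 has mean square error at most $2akT/N$ at time $T$. There is a time-invariant system with $a=1$ and $k=2$ for which this error is at least $(1-e^{-T/N})/16$.*

When $S=T$, the bound $2akT^2/n$ matches (10) up to a factor of order $k$. The particle filter is then minimax optimal among all algorithms.

**Corollary 6.1:** *Suppose that $M=1$, that H1 holds for all $t\ge1$, and that $0\le\phi\le1$. For every $N\ge2$ there is a causal algorithm that makes at most $N$ evaluations per step and has mean square error at most $1920\,ak^2/N$ at every time $t\ge1$.*

*Proof:* Add $\lfloor N/2\rfloor\ge N/3$ points to each of the two grids at every step. At time $t$, rerun Algorithm 2 on the stored measurements and apply (8) with $T=t$. ∎

By (10), no such uniform bound is possible for systems that change at every step. Unbounded functions and systems can be handled by truncation.

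**Corollary 6.2:** *Let the true system be arbitrary, with $\mathrm E\phi^2(x_T)<\infty$. Run Algorithm 2 on a model that satisfies H1 and whose law of $(x_T,y_{1:T})$ is within $L^1$ distance $\delta$ of the true one. If $\phi_L$ is $\phi$ clipped to $[-L,L]$, then*

$$\mathrm E|(\hat\pi_T,\phi_L)-(\pi_T,\phi)|^2\le16L^2(\Delta+\delta)+2\,\mathrm E[\phi^2(x_T);\,|\phi(x_T)|>L].\tag{11}$$

*Example 6.3:* The benchmark in [1], [2] has $f(x)=x/2+25x/(1+x^2)$, $u_t=8\cos(1.2t)$, $h(x)=x^2/20$ and Gaussian noises. Let $x_1$ be Gaussian and $n\ge2$. Since $|x_{t+1}|\le|x_t|/2+21+|v_t|$, the states are uniformly sub-Gaussian. Clip the arguments of $f$ and $h$ at $L=C\sqrt{\log(nT)}$. For large $C$, both $\delta$ and the last term of (11) are $O(1/n)$, while $k=O(L)$ and $a=O(L^2)$. The state estimate then has mean square error $O(T\log^3(nT)/n)$ with $n$ evaluations in total.

Algorithm 2 saves evaluations, but a direct implementation takes order $N_m^2$ arithmetic operations per step. For time-invariant systems this work can be moved off line. We count real arithmetic operations, table look-ups and values of the known functions at unit cost.

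**Theorem 6.2:** *Suppose that H1 holds, that $M=1$, and that the input and the noise laws do not depend on $t$. Let $0\le\phi\le1$ and $0<\varepsilon\le1/2$. In each of the two cases below there is a filter with mean square error at most $\varepsilon^2$ at every $t\le T$. Before the first measurement it uses $O(ak^2T/\varepsilon^2)$ evaluations, one singular value decomposition and a number of operations polynomial in $T/\varepsilon$. Afterwards it makes no evaluations, and each step takes*

i) *$O(\log(T/\varepsilon))$ operations, if the measurement has finitely many values;*

ii) *$(T/\varepsilon)^{o(1)}$ operations, if $e_t$ is nondegenerate Gaussian, $h$ has a known bound and the measurement is not quantized.*

*The constants in the operation counts depend on $a$ and $k$. They also depend on the number of measurement values in i), and on $n_y$, the bound on $h$ and the noise covariance in ii).*

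## VII. PROOF

### A. Auxiliary Lemmas

For nonnegative integrable functions, write $H^2(\alpha,\beta)=\int(\sqrt\alpha-\sqrt\beta)^2$. The Hellinger distance $H$ obeys the triangle inequality. It does not increase when a common Markov kernel is applied to both arguments, and $H^2(\alpha,\beta)\le\int|\alpha-\beta|$.

**Lemma 7.1:** *Let $\alpha$ and $\beta$ have masses $s\ge0$ and $z>0$.*

a) *If $z=1$ and $s>0$, then $H^2(\alpha/s,\beta)\le2H^2(\alpha,\beta)$.*

b) *On the space $\{0,1\}$ we have $z\,|\alpha(1)/s-\beta(1)/z|^2\le H^2(\alpha,\beta)$. If $s=0$, the ratio $\alpha(1)/s$ may be any number in $[0,1]$.*

*Proof:* The case $s=0$ is clear. Otherwise put $c=\int\sqrt{\alpha\beta/(sz)}\in[0,1]$. Then

$$H^2(\alpha,\beta)=s+z-2c\sqrt{sz}\ge z(1-c^2).$$

Part a) follows from $H^2(\alpha/s,\beta)=2(1-c)\le2(1-c^2)$. For b), write the two ratios as $\sin^2\vartheta$ and $\sin^2\vartheta'$ with angles in $[0,\pi/2]$. Their difference is $\sin(\vartheta-\vartheta')\sin(\vartheta+\vartheta')$, whereas $1-c^2=\sin^2(\vartheta-\vartheta')$. ∎

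The following chain rule is known [22], [23]. We include a short proof.

**Lemma 7.2:** *Let $P$ and $Q$ be laws of a finite sequence of random variables. Let $p_i$ and $q_i$ be the conditional densities of the $i$th variable given the preceding ones. Then*

$$H^2(P,Q)\le8\sum_i\mathrm E_P H^2(p_i,q_i).$$

*Proof:* Put $V(p,q)=\int(p-q)^2/(p+q)$, so that $H^2\le V\le2H^2$. Under $P$, let $L_i=\prod_{j\le i}q_j/p_j$ and $\theta_i=L_i/(1+L_i)$, with $\theta_0=1/2$. For $\theta=\theta_{i-1}$ and $r=q_i/p_i$,

$$\theta_{i-1}-\theta_i=\theta(1-\theta)(1-r)+\frac{\theta^2(1-\theta)(1-r)^2}{1-\theta+\theta r}.$$

The last term is at most $(1-r)^2/(1+r)$. The conditional mean of $1-r$ is $\int_{p_i=0}q_i$. Hence the conditional mean of $\theta_{i-1}-\theta_i$ is at most $V(p_i,q_i)$.

If $I$ is the last index, the identity $(p-q)^2=(p+q)^2-4pq$ gives $V(P,Q)=4(\theta_0-\mathrm E_P\theta_I)$. Summing over $i$ completes the proof. ∎

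**Lemma 7.3:** *Let $g\le k\lambda$ be a probability density. Let $W(\cdot|z)$, $z\in\mathbb R^{n_x}$, be probability densities with $W(o|z)\le\bar W(o)$ and $\int\bar W\le\kappa$. For a grid $G$ of size $N$,*

$$\mathrm E\,H^2\Big(\int g(z)W(\cdot|z)\,dz,\ \sum_j\Gamma_G[g](j)\,W(\cdot|\xi^j)\Big)\le\frac{10k\kappa}{N}.$$

*Proof:* Call the first density $p$, and put $\hat p(o)=N^{-1}\sum_jw^jW(o|\xi^j)$. Then $\mathrm E\hat p(o)=p(o)$. Since $w^j\le k$, the variance of $\hat p(o)$ is at most $k\bar W(o)p(o)/N$. Thus

$$\mathrm EH^2(\hat p,p)\le\int_{p>0}\frac{\operatorname{Var}\hat p}{p}\le\frac{k\kappa}N.$$

The mass of $\hat p$ is the number $s$ in (5), which has mean one and variance at most $k/N$. On $\{s\ge1/2\}$ we apply Lemma 7.1a). The complement has probability at most $4k/N$, and there we use $H^2\le2$. The total is at most $2k\kappa/N+8k/N$, and $\kappa\ge1$. ∎

### B. Proof of Theorem 6.1 i) and Corollary 6.2

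Attach to each state a conditionally independent bit $B_t$ that equals one with probability $\phi(x_t)$. Put $O_t=(y_t,B_t)$. Its conditional density $\rho_t^*(o|x)$ is bounded by $a\mu(y)$, and this bound has mass $2a$ as a function of $o$.

For fixed grids we define three hidden Markov models, all with emission densities $\rho_t^*$. Given the previous state, let $g_t=K_{t-1}(\cdot|x_{t-1})$, with $g_1=K_0$.

- Under $P$, every $x_t$ is drawn from $g_t$. This is the true model.
- Under $P'$, $x_t$ is drawn from $\Gamma_{G_t}[g_t]$ for odd $t$ and from $g_t$ for even $t$.
- Under $Q$, every $x_t$ is drawn from $\Gamma_{G_t}[g_t]$.

Then $(\pi_t,\phi)=P(B_t=1|y_{1:t})$. Also $(\hat\pi_t,\phi)=Q(B_t=1|y_{1:t})$ whenever $y_{1:t}$ has positive density under $Q$. A subscript $O$ will denote the law of $O_{1:T}$.

*Odd times:* We compare $P$ with $P'$. Keep all outputs and the even states, and integrate out the odd states. The kept variables are generated in the order

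$$(O_1,x_2),\quad O_2,\quad(O_3,x_4),\quad O_4,\ \dots,$$

where $x_{T+1}$ is omitted. For even $t$, the conditional law of $O_t$ is the same in both models. For odd $t$, the conditional law of $(O_t,x_{t+1})$ depends on the past only through $x_{t-1}$. Its two versions are the two densities in Lemma 7.3, with $g=g_t$ and

$$W(o,x'|z)=\rho_t^*(o|z)K_t(x'|z),\qquad\kappa=2ak.$$

For $t=T$ the factor $K_t$ is dropped.

Apply Lemma 7.2 with expectations under $P$. This law does not depend on the grids, so each term can be averaged over $G_t$ with $x_{t-1}$ fixed. We obtain

$$\mathrm EH^2(P_O,P'_O)\le160\,ak^2\sum_{t\text{ odd}}\frac1{N_{m(t)}}.\tag{12}$$

No independence between different terms has been used. This is why a grid may be reused.

*Even times:* We compare $P'$ with $Q$, conditionally on the grids used at odd times. Now keep all outputs and the odd states, in the order

$$x_1,\quad O_1,\quad(O_2,x_3),\quad O_3,\ \dots.$$

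The conditional laws differ only for the blocks $(O_t,x_{t+1})$ with $t$ even. They are again the two densities in Lemma 7.3, with $g=g_t$ and

$$W(o,j|z)=\rho_t^*(o|z)\,\Gamma_{G_{t+1}}[K_t(\cdot|z)](j).$$

Here $j$ is the index of $x_{t+1}$ in its grid, and the second factor is dropped for $t=T$. By (6) we may take $\kappa=4ak$.

Neither $W$ nor the law $P'$ depends on the grids used at even times. Lemma 7.2, with expectations under $P'$, and Lemma 7.3 therefore give

$$\mathrm EH^2(P'_O,Q_O)\le320\,ak^2\sum_{t\text{ even}}\frac1{N_{m(t)}}.\tag{13}$$

By (12), (13) and the triangle inequality,

$$\mathrm EH^2(P_O,Q_O)\le\Delta.\tag{14}$$

*Estimates:* Fix the grids, and let $\tau\le T$ be a stopping time of the measurements. The triple $(\tau,y_{1:\tau},B_\tau)$ is a function of $O_{1:T}$. Let $p(y_{1:t},b)$ and $q(y_{1:t},b)$ be the densities of $(y_{1:t},B_t)$ under $P$ and $Q$. Lemma 7.1b) yields

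$$H^2(P_O,Q_O)\ge\sum_t\int_{\{\tau=t\}}H^2\big(q(y_{1:t},\cdot),p(y_{1:t},\cdot)\big)\,dy_{1:t}\ge\mathrm E_P|(\hat\pi_\tau,\phi)-(\pi_\tau,\phi)|^2.\tag{15}$$

A constant $\tau$ gives the first part of (8). For the second part, let $\tau$ be the first time at which the error reaches $\varepsilon$, or $T$ if there is none.

For $n\ge2S$, the stated grid sizes satisfy $2\sum_mN_m\le n$ and $N_m\ge n\sqrt{T_m}/(4S)$. This gives (9).

For Corollary 6.2, apply the argument to $(\phi_L+L)/(2L)$. The squared Hellinger distance between the true law of $(y_{1:T},B_T)$ and its law under $Q$ has mean at most $2\delta+2\Delta$. By Lemma 7.1b), the mean square error for $\phi_L$ is at most $8L^2(\Delta+\delta)$. Jensen's inequality bounds the effect of clipping, and (11) follows. ∎

### C. Proof of Theorem 6.1 ii)

We construct a random model and bound the average error of an arbitrary algorithm from below.

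*Construction:* Let $f_m(x)=\lfloor x\rfloor$ on $[0,2)$. Then $I=\lfloor x_t\rfloor$ is a fair bit that never changes. The fractional parts of the states are independent and uniform.

Put $b=2\lfloor a/2\rfloor\ge a/2$. The sensors take values in $\{1,\dots,b\}$, which we call labels. Outside $[0,2)$ set $f_m=0$ and $h_m=1$. Condition H1 holds with uniform densities $\lambda$ and $\mu$. The label $\lfloor y_t\rfloor$ is observed exactly, and the fractional part of $y_t$ carries no information. Identify the labels with pairs $(j,\sigma)$, where $1\le j\le b/2$ and $\sigma=\pm1$.

Set

$$v=\min\Big\{\frac14,\frac{bS^2}{96n}\Big\},\qquad\delta_m^2=\frac{v}{S\sqrt{T_m}}.\tag{16}$$

Then $\sum_mT_m\delta_m^2=v$ and $\delta_m\le1/2$. Draw independent fair signs $s_{mj}$.

Divide each of $[0,1)$ and $[1,2)$ into $J$ equal cells, where $J$ is a multiple of $b$. Each $h_m$ is constant on every cell. On $[0,1)$ it runs cyclically through the labels. On $[1,2)$ the cells receive independent labels with distribution

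$$P_m(j,\sigma)=(1+\delta_m\sigma s_{mj})/b.$$

*Reduction:* The event $I=0$ has probability $1/2$, and we condition on it from now on. The observed labels $(j_t,\sigma_t)$ are then independent and uniform, and they are independent of the random model. Put $F(z)=1/(1+e^{-z})$ and

$$\ell=\sum_t\log\big(1+\delta_{m(t)}\sigma_ts_{m(t)j_t}\big).$$

As $J\to\infty$, the label frequencies on $[1,2)$ converge to $P_m$. The mean fractional position of each label converges to $1/2$ in both halves of the state space. By Bayes' formula and bounded convergence,

$$2(\pi_T,\phi)-\big(F(\ell)+\tfrac12\big)\to0\quad\text{in }L^2.\tag{17}$$

This convergence does not involve the algorithm. It remains to show that $F(\ell)$ is hard to estimate, uniformly in $J$.

*Information:* Let $\mathcal T$ consist of the measurements, the random numbers of the algorithm, and its evaluations with their answers. Only the first evaluation in a cell of $[1,2)$ for a given mode is informative. It returns a fresh sample from $P_m$.

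The likelihood of $\mathcal T$ is thus a product of factors, each of which involves a single sign. The signs are therefore independent given $\mathcal T$. Write $\beta_{mj}=\mathrm E(s_{mj}|\mathcal T)$, and let $n_m$ be the number of evaluations in mode $m$.

Condition on the measurements and on all signs except $s_{mj}$. Compare the law of $\mathcal T$ with the law obtained by replacing $s_{mj}$ by zero. Each fresh label in mode $m$ adds at most $2\delta_m^2/b$ to the relative entropy, since this is the $\chi^2$ divergence between the two label distributions.

It follows that, given $y_{1:T}$, the mutual information between $s_{mj}$ and $\mathcal T$ is at most $2\delta_m^2\mathrm E(n_m|y_{1:T})/b$. Here we used that conditioning on the other, independent signs can only increase this information. Pinsker's inequality gives

$$\mathrm E(\beta_{mj}^2\mid y_{1:T})\le4\delta_m^2\,\mathrm E(n_m\mid y_{1:T})/b.\tag{18}$$

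*Remaining variance:* Let $\alpha_m=\operatorname{artanh}\delta_m\in[\delta_m,1.1\delta_m]$. Let $D_{mj}$ be the sum of $\sigma_t$ over the times with $m(t)=m$ and $j_t=j$. Then

$$\ell=\sum_{m,j}\alpha_mD_{mj}s_{mj}+\frac12\sum_mT_m\log(1-\delta_m^2).\tag{19}$$

The variable $V_m=\sum_jD_{mj}^2$ has mean $T_m$ and variance $4T_m(T_m-1)/b\le2T_m^2$. Hence

$$\mathrm E[V_m;\,V_m\le6T_m]\ge T_m-\frac{\mathrm EV_m^2}{6T_m}\ge\frac{T_m}2.$$

Conditional independence gives $\operatorname{Var}(\ell|\mathcal T)=\sum_{m,j}\alpha_m^2D_{mj}^2(1-\beta_{mj}^2)$. Keep only the modes with $V_m\le6T_m$, and use (18), (16) and $\sum_mn_m\le n$. We get

$$\mathrm E\operatorname{Var}(\ell|\mathcal T)\ge\frac v2-\frac{24}b\sum_mT_m\delta_m^4\,\mathrm En_m\ge\frac v2-\frac{24v^2n}{bS^2}\ge\frac v4.\tag{20}$$

*Conclusion:* The first sum in (19) is a sum of $T$ independent fair signs with coefficients $\alpha_{m(t)}$. Its $L^6$ norm is at most $15^{1/6}\cdot1.1\sqrt v$, by Khintchine's inequality. The second term has modulus at most $2v/3$. Thus $\|\ell\|_6\le2.1\sqrt v$. Since $|F(z)-1/2-z/4|\le|z|^3/48$,

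$$\|F(\ell)-1/2-\ell/4\|_2\le v^{3/2}/5\le\sqrt v/20.$$

Together with (20), this shows that every function $\hat F$ of $\mathcal T$ satisfies

$$\|\hat F-F(\ell)\|_2\ge\frac{\sqrt v}8-\frac{\sqrt v}{20}=\frac{3\sqrt v}{40}.$$

Take $\hat F=2\hat\phi-1/2$, use (17), and restore the probability $1/2$ of the event $I=0$. The average mean square error of $\hat\phi$ is at least $9v/12800-o(1)$ as $J\to\infty$. Since $v\ge\min\{1,aS^2/n\}/192$, some realization of the model satisfies (10) when $J$ is large. ∎

### D. Proof of Proposition 6.1

Replace $x_{T+1}$ by the bit $B_T$. Put $W_t(y,x'|x)=\rho_t(y|x)K_t(x'|x)$, with $K_T$ now denoting the law of this bit. Each $W_t$ has an upper bound $\bar W_t(y,x')$ of mass at most $2ak$.

Let $\gamma_t(x)$ be the joint density of $(y_{1:t-1},x_t)$. Let $\hat Z_t$ be the product of the average unnormalized weights up to time $t$, with $\hat Z_0=1$. For fixed measurements define $\hat\gamma_1=K_0$ and

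$$\hat\gamma_{t+1}(x')=\hat Z_{t-1}\,\frac1N\sum_iW_t(y_t,x'|x_t^i).$$

Given the earlier particles, $\hat\gamma_{t+1}(x')$ has mean $\bar\gamma(x')=\int\hat\gamma_t(x)W_t(y_t,x'|x)\,dx$. Its variance is at most $\hat Z_{t-1}\bar W_t(y_t,x')\bar\gamma(x')/N$. By induction, $\mathrm E\hat\gamma_t=\gamma_t$ and $\int\mathrm E\hat Z_{t-1}\,dy_{1:t-1}=1$.

Let $d(\alpha|\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$. This function lies between $(\sqrt\alpha-\sqrt\beta)^2$ and $(\alpha-\beta)^2/\beta$. Since $\bar\gamma$ is the conditional mean,

$$\mathrm E\,d(\hat\gamma_{t+1}|\gamma_{t+1})=\mathrm E\,d(\hat\gamma_{t+1}|\bar\gamma)+\mathrm E\,d(\bar\gamma|\gamma_{t+1}).$$

Integrate over $x'$ and $y_{1:t}$, and call the left side $\mathcal D_{t+1}$. The first term is at most $2ak/N$. The second is at most $\mathcal D_t$, by the log-sum inequality. As $\mathcal D_1=0$, we have $\mathcal D_{T+1}\le2akT/N$. Lemma 7.1b) gives the upper bound.

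For the lower bound, use the dynamics and $\phi$ of Section VII-C with a constant sensor. The exact estimate is $1/2$. The fraction of particles in $[1,2)$ undergoes $T$ rounds of binomial sampling, so its variance is $(1-(1-1/N)^T)/4$. The fractional parts are independent of this fraction. The mean square error is therefore at least $(1-e^{-T/N})/16$. ∎

### E. Proof of Theorem 6.2

Draw two grids of size $N=\lceil2560ak^2T/\varepsilon^2\rceil$, so that $\Delta\le\varepsilon^2/4$. We compress the exact filter of the model $Q$.

*Operators:* The model $Q$ is a time-invariant chain on the disjoint union of the two grids. Norms and inner products below refer to the uniform probability measure on these $2N$ points. By (6), the initial density $q_1$ and the transition density are at most $4k$.

Let $A$ be the operator that propagates densities, and let $D_t$ be multiplication by $\rho(y_t|\cdot)$. The unnormalized predictor satisfies $q_{t+1}=AD_tq_t$. We have $\|A\|_{1\to1}\le1$ and $\|A\|_{1\to2}\le2\sqrt k$, and the squared Hilbert–Schmidt norm of $A$ is at most $4k$.

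Let $\Pi$ be the orthogonal projection onto the span of $q_1$ and the first $r$ left singular vectors of $A$ (all of them if $r\ge2N$). The remainder $R=(\mathrm{Id}-\Pi)A$ satisfies

$$\|R\|_{2\to2}\le2\sqrt{k/r},\qquad\|R\|_{1\to2}\le2\sqrt k.\tag{21}$$

Let $\tilde\rho$ be a possibly signed approximation of $\rho$, with multiplication operators $\tilde D_t$. Assume that

$$\int\sup_x|\tilde\rho(y|x)|\,dy\le a',\qquad\sup_x\int|\tilde\rho(y|x)-\rho(y|x)|\,dy\le\zeta\le1.\tag{22}$$

*Recursion:* Fix a memory length $p\ge1$. Put $R_{t,s}=R\tilde D_t\cdots R\tilde D_s$, with $R_{t,t+1}=\mathrm{Id}$. Starting from $c_1=q_1$, define

$$\tilde q_t=\sum_{s=\max(1,t-p+1)}^tR_{t-1,s}\,c_s,\qquad c_{t+1}=\Pi A\tilde D_t\tilde q_t.\tag{23}$$

Let $z_1$ and $z_0$ be the positive parts of $\langle\phi,\tilde D_t\tilde q_t\rangle$ and $\langle1-\phi,\tilde D_t\tilde q_t\rangle$. The filter outputs $z_1/(z_0+z_1)$, or $1/2$ if the denominator vanishes.

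*Error:* Since $\Pi A+R=A$, (23) implies

$$\tilde q_{t+1}=A\tilde D_t\tilde q_t-d_t,\qquad d_t=R_{t,t-p+1}\,c_{t-p+1},\tag{24}$$

where $d_t=0$ for $t<p$. For a vector $q$ depending on an initial segment of the measurements, let $[q]$ be the integral of $\|q\|_1$ over that segment. Then $[q_t]=1$. Put $b_t=\max_{s\le t}[\tilde q_s-q_s]$, so that $b_1=0$.

For $2\le s\le t$ we have $\|c_s\|_1\le\|c_s\|_2\le2\sqrt k\,\|\tilde D_{s-1}\tilde q_{s-1}\|_1$. Hence $[c_s]\le4\sqrt k(1+b_t)$, and this also holds for $s=1$.

In $d_t$, apply the second bound of (21) to the rightmost factor $R$ and the first bound to the other $p-1$ factors. Integration using (22) gives

$$[d_t]\le16k\big(2a'\sqrt{k/r}\big)^{p-1}(1+b_t).$$

Choose $\Lambda\ge2$ and $r=\lceil4ka'^2\Lambda^2\rceil$, and put $\theta=\zeta+16k\Lambda^{1-p}$. The exact update $AD_t$ does not increase $[\,\cdot\,]$. Therefore (24) yields $1+b_{t+1}\le(1+\theta)(1+b_t)$, and

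$$[\tilde D_t\tilde q_t-D_tq_t]\le b_t+\zeta(1+b_t)\le(1+\theta)^t-1.\tag{25}$$

Take

$$\zeta\le\frac{\varepsilon^2}{16T},\qquad p=1+\Big\lceil\frac{\log(256kT/\varepsilon^2)}{\log\Lambda}\Big\rceil.$$

Then (25) is at most $\varepsilon^2/4$. So $(z_0,z_1)$ is within $L^1$ distance $\varepsilon^2/4$ of the density of $(y_{1:t},B_t)$ under $Q$. By (14), its mean squared Hellinger distance from the true density is at most $2\Delta+\varepsilon^2/2\le\varepsilon^2$. Lemma 7.1b) proves the error bound.

*Cost:* The vectors $\tilde q_t$ need never be formed. Each $c_s$ has at most $r+1$ coordinates. By (23), $c_{t+1}$ and the two inner products are sums of at most $p$ terms. Each term is a matrix of size $O(r)\times O(r)$ applied to some $c_s$, and this matrix depends only on $y_{s:t}$.

In case i), with $b$ measurement values, take $\tilde\rho=\rho$, $a'=a$ and $\Lambda=2$. Then $r=O(1)$ and $p=O(\log(T/\varepsilon))$. Tabulate the matrices for all measurement words of length at most $p$. There are at most $pb^p$ of them, which is polynomial in $T/\varepsilon$. One step takes $O(pr^2)$ operations.

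In case ii), whiten the noise and let $|h|\le\bar h$. Then $\rho(y|x)=p_e(y)e^{-|h(x)|^2/2}e^{y^{\mathsf T}h(x)}$. Obtain $\tilde\rho$ by keeping the Taylor terms of degree less than $L$ in the last factor. The remainder of that series is at most $2^{-L}e^{2\bar h|y|}$. Hence (22) holds with

$$a'=\int p_e(y)e^{2\bar h|y|}\,dy,\qquad\zeta=2^{-L}a'.$$

With $\omega=\log(T/\varepsilon^2)$, a degree $L=O(\omega)$ suffices.

The function $\tilde\rho$ is a sum of at most $L^{n_y}$ products of a function of $y$ and a function of $x$. Each required matrix is thus a combination of at most $L^{n_yp}$ matrices computed in advance. Take $\Lambda=e^{\sqrt\omega}$, so that $r=O(e^{2\sqrt\omega})$ and $p=O(\sqrt\omega)$. One step takes

$$O(p^2r^2L^{n_yp})=\exp\big(O(\sqrt\omega\log\omega)\big)=(T/\varepsilon)^{o(1)}$$

operations. In both cases each stored matrix costs a number of operations polynomial in $N$, $r$ and $p$. ∎

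## VIII. CONCLUSION

Under integrable upper bounds on the densities, we have determined how many model evaluations are needed to approximate the optimal filter. The result is sharp in the horizon, the accuracy, the schedule of modes and the measurement constant $a$. The particle filter is optimal when the model changes at every step. For a time-invariant model it uses a factor $T$ more evaluations than necessary, and two fixed grids remove this factor without any stability assumption.

The bounds are averages over measurements generated by the model, and they do not cover arbitrary records or misspecified models. The lower bound is a worst case over rough sensors, which may depend on $T$ and $n$, so smoothness or mixing can make a particular problem easier. The exact dependence on $k$ remains open, as does the question of whether the preprocessing in Theorem 6.2 can be done in nearly linear time.

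## REFERENCES

[1] X.-L. Hu, T. B. Schön, and L. Ljung, "A basic convergence result for particle filtering," *IEEE Trans. Signal Process.*, vol. 56, no. 4, pp. 1337–1348, 2008.

[2] N. J. Gordon, D. J. Salmond, and A. F. M. Smith, "Novel approach to nonlinear/non-Gaussian Bayesian state estimation," *IEE Proc. F*, vol. 140, pp. 107–113, 1993.

[3] R. S. Bucy and K. D. Senne, "Digital synthesis of non-linear filters," *Automatica*, vol. 7, pp. 287–298, 1971.

[4] N. Bergman, "Recursive Bayesian estimation: Navigation and tracking applications," Ph.D. dissertation, Linköping Univ., 1999.

[5] D. Crisan and A. Doucet, "A survey of convergence results on particle filtering methods for practitioners," *IEEE Trans. Signal Process.*, vol. 50, no. 3, pp. 736–746, 2002.

[6] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, pp. 155–194, 2001.

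[7] N. Whiteley, "Stability properties of some particle filters," *Ann. Appl. Probab.*, vol. 23, pp. 2500–2537, 2013.

[8] R. Douc, E. Moulines, and J. Olsson, "Long-term stability of sequential Monte Carlo methods under verifiable conditions," *Ann. Appl. Probab.*, vol. 24, pp. 1767–1802, 2014.

[9] R. van Handel, "Uniform time average consistency of Monte Carlo particle filters," *Stoch. Process. Appl.*, vol. 119, pp. 3835–3861, 2009.

[10] P. Del Moral and M. Gerber, "A perturbation theory for Feynman-Kac models and their particle interpretations," arXiv:2610.21587, 2026.

[11] P. Bickel, B. Li, and T. Bengtsson, "Sharp failure rates for the bootstrap particle filter in high dimensions," arXiv:0805.3287, 2008.

[12] S. S. Du, W. Hu, Z. Li, R. Shen, Z. Song, and J. Wu, "When is particle filtering efficient for planning in partially observed linear dynamical systems?" arXiv:2006.05975, 2020.

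[13] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy, "Reject, resample, repeat: Understanding parallel reasoning in language model inference," arXiv:2603.07887, 2026.

[14] P. Mathé and E. Novak, "Simple Monte Carlo and the Metropolis algorithm," *J. Complexity*, vol. 23, pp. 673–696, 2007.

[15] J. Rust, "Using randomization to break the curse of dimensionality," *Econometrica*, vol. 65, pp. 487–516, 1997.

[16] G. Pagès and H. Pham, "Optimal quantization methods for nonlinear filtering with discrete-time observations," *Bernoulli*, vol. 11, pp. 893–932, 2005.

[17] S. Lototsky, R. Mikulevicius, and B. L. Rozovskii, "Nonlinear filtering revisited: A spectral approach," *SIAM J. Control Optim.*, vol. 35, pp. 435–461, 1997.

[18] A. J. Chorin, O. H. Hald, and R. Kupferman, "Optimal prediction and the Mori–Zwanzig representation of irreversible processes," *Proc. Natl. Acad. Sci. USA*, vol. 97, pp. 2968–2973, 2000.

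[19] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics, vol. 1349. Berlin: Springer, 1988.

[20] F. Cérou, P. Del Moral, and A. Guyader, "A nonasymptotic theorem for unnormalized Feynman–Kac particle models," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 47, pp. 629–649, 2011.

[21] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," in *Proc. 14th Conf. Uncertainty in Artificial Intelligence*, 1998.

[22] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX-RANDOM*, 2009.

[23] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," in *Advances in Neural Information Processing Systems*, 2024.
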